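\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\bE{{\bf E}}
\def\bP{{\bf P}}
\def\cF{{\mathcal F}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\title{Competitive Staff Selection with Confidential Offers:\\
a Transparent Arbitrator Is Worth\\ at Most One More Department}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the selection of correlated equilibria when $m$ equally attractive departments compete for a finite sequence of applicants, whose common values form an arbitrary non-negative integrable process. Suppose that unsuccessful offers are confidential and that, after each interview, either the arbitrator's messages or the tie-breaking lottery are disclosed. We prove that the total payoff at every correlated equilibrium then lies between $S(m)-S(m-1)$ and $S(m+1)-S(m)$, where $S(m)$ is the value of a weighted multiple stopping problem with one decision maker. Hence the best such equilibrium with $m$ departments yields no more than the worst equilibrium with $m+1$. The ratio of the best to the worst is at most $1+1/m$, which is sharp for every $m\ge2$. For i.i.d.\ values we find the common large-market limit of these equilibria explicitly. Neither informational assumption can be dropped. With public offers the ratio can approach $2$. With confidential offers and no disclosure, an arbitrator can gain a fraction which is small but does not depend on $m$.
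\end{abstract}

\noindent{\small 2020 \emph{Mathematics Subject Classification}: Primary 60G40; Secondary 91A15, 91A55.}

\section{Introduction}

In this paper we ask how much can be gained by selecting an equilibrium in the staff selection game with any number of departments. The game was formulated for two departments by Baston and Garnaev \cite{BG}. Each of $m$ departments has one post to fill. They interview $N$ applicants one at a time and agree on the value $X_n$ of the $n$-th applicant. After each interview, every department with a vacancy decides whether to make an offer. An applicant with several offers accepts one of them uniformly at random, and an applicant with no offer is lost.

The game has many equilibria, because each department would like a mediocre applicant to be hired by a rival. Ramsey and Szajowski \cite{RS} proposed that an arbitrator should resolve this conflict by recommending actions, in the sense of Aumann \cite{Au}. For two departments and uniformly distributed values they found the correlated equilibria selected by the utilitarian, egalitarian, republican and libertarian criteria of Greenwald and Hall \cite{GH}. Two questions remain. How much does the choice of an equilibrium matter? And what do equilibria look like when there are too many departments to list the solutions of each stage game?

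We answer both by means of a problem with a single decision maker,
\begin{equation}\label{S}
S(m)=\sup_{\tau_1<\dots<\tau_m}\bE\big[mX_{\tau_1}+(m-1)X_{\tau_2}+\dots+X_{\tau_m}\big],
\end{equation}
where the $\tau_j$ are stopping times and $X_n=0$ for $n>N$. The values may form any non-negative integrable process. Suppose that unsuccessful offers are confidential. Call a correlated equilibrium \emph{transparent} if, after each interview, either the arbitrator's messages or the tie-breaking lottery are disclosed. This class contains all pure and all Markov equilibria, as well as the equilibria computed in \cite{RS}. The results are as follows.
\begin{enumerate}
\item The total payoff $U$ at every transparent correlated equilibrium satisfies
\[
S(m)-S(m-1)\le U\le S(m+1)-S(m),
\]
and its hiring times attain at least the fraction $\frac{m-1}{m+1}$ of the supremum (\ref{S}) (Theorem \ref{main}). Thus one more department, with no control over the equilibrium, raises the total value hired at least as much as the best transparent arbitrator does. The totals at two transparent equilibria differ by a factor of at most $1+1/m$, and this is sharp (Corollary \ref{corsel} and Proposition \ref{sharp}).
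\item For i.i.d.\ values and $N/m\to\alpha\in(0,\infty)$, the average payoff at all transparent equilibria tends to one explicit limit (Theorem \ref{limit}). For the uniform distribution on $[0,1]$ and no vacancy cost, the limit is $1-z$, where $z^3+\frac32\alpha z=1$.
\item Both informational assumptions are needed. If offers are public, two equilibria can differ by a factor $2-O(m^{-1/2})$ (Theorem \ref{public}). If offers are confidential but nothing is disclosed, an arbitrator can be worth a number of departments proportional to $m$, although our constant of proportionality is very small (Theorem \ref{secret}).
\end{enumerate}

Let us recall the related work. Equal priority was introduced into the best choice problem by Fushimi \cite{Fu}. Nash equilibria of random priority games with many players were constructed by Ramsey and Szajowski \cite{RS99}, and the best choice problem with many employers was studied by Immorlica, Kleinberg and Mahdian \cite{IKM}. The results on correlation in general stopping and stochastic games mainly concern existence (see Solan and Vieille \cite{SV} and Heller \cite{He}). The gain from correlation in one-stage games was studied by Ashlagi, Monderer and Tennenholtz \cite{AMT}.

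Two papers are closest to ours. Gensbittel, Pizarro and Renault \cite{GPR} treat two players and i.i.d.\ values with a continuous distribution. They give recursions for the best and worst total payoff, and for the lowest individual payoff, at a subgame perfect equilibrium. For two players, the threshold used below and its role as the lowest acceptable value already appear there and in \cite{RS}. Ezra, Feldman and Kupfer \cite[Corollary 1]{EFK} show that, for independent values, each of $m$ players can guarantee $1/(2m)$ of the expected sum of the $m$ largest values. This bounds the ratio between two equilibria by $2$, which is the best earlier bound for general $m$ known to us. They also show that under \emph{fixed} priorities the equilibrium solves the unweighted multiple stopping problem. Problem (\ref{S}) is a counterpart of this for equal priorities.

The comparison of optimal design with one extra competitor is borrowed from the auction theorem of Bulow and Klemperer \cite{BK}. Theorem \ref{main} is also related to the anti-folk theorems of Green \cite{Gr} and of Fudenberg, Levine and Pesendorfer \cite{FLP}. Those results rest on anonymity or noise, whereas here every appointment is observed exactly. The idea that secret recommendations help under imperfect monitoring is known from Rahman and Obara \cite{RO}.

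\section{Correlated equilibria in the game with $m$ departments}

Let $\xi_1,\dots,\xi_N$ be the observations made at the interviews, with values in standard Borel spaces. Let $\cF_n=\sigma(\xi_1,\dots,\xi_n)$, with $\cF_0$ trivial. The value $X_n\ge0$ is integrable and $\cF_n$-measurable. A department receives $X_n$ if it hires applicant $n$, and $0$ if it hires nobody. It is \emph{active} until it hires.

A cost $c\ge0$ of leaving the post vacant, as in \cite{BG,RS}, is covered by adding $c$ to every $X_n$. Payoffs are then measured from the level $-c$. Best choice problems are covered by letting $X_n$ be the conditional probability, given $\cF_n$, that applicant $n$ is the best.

Stage $n$ is played as follows.
\begin{description}
\item[(i)] Everybody observes $\xi_n$. Its conditional law, given all that has happened, depends only on $\xi_1,\dots,\xi_{n-1}$.
\item[(ii)] The arbitrator sends each active department a private message, which recommends either making an offer or passing. Messages may carry further information, including public announcements.
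\item[(iii)] The active departments decide simultaneously whether to make an offer.
\item[(iv)] A uniformly random ranking of the departments is drawn, independently of the past. If there are offers, the applicant joins the highest ranked department which made one.
\end{description}
The \emph{public history} contains the observations and the record of who hired whom. Except in Section \ref{secpublic}, offers are \emph{confidential}: an unsuccessful offer is seen neither by the other departments nor by the arbitrator.

\begin{Definition}
A \emph{correlation device} is a sequence of measurable kernels, giving the joint law of the messages at each stage as a function of the public history and of all earlier messages. It is a \emph{correlated equilibrium} if, when the others obey their recommendations, no department has a strategy based on its own information which pays more in expectation than obedience. The expected payoffs are denoted by $u_1,\dots,u_m$, and $U=u_1+\dots+u_m$.
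\end{Definition}

No perfection requirement is imposed, so bounds valid for all these equilibria also hold for every refinement.

\begin{Definition}
A correlated equilibrium of the game with confidential offers is \emph{transparent} if at least one of the following is added to the public history at the end of every stage:
\begin{description}
\item[(M)] the messages sent at that stage;
\item[(R)] the ranking drawn at that stage.
\end{description}
\end{Definition}

Under (M), recommendations are still private at the moment of decision. Suppose that the law of the recommendations depends only on the public history and on public announcements. Past recommendations then have no bearing on the future, so disclosing them does not change the value of a best reply. All such equilibria may therefore be regarded as transparent. They include those obtained in \cite[Sections 4 and 5]{RS} by solving the stage games recursively. They also include all Nash equilibria whose strategies depend only on the public history, in particular pure and Markov equilibria. A symmetric Markov equilibrium exists by backward induction, so the class is not empty.

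Under (R), the arbitrator may keep secrets for as long as he likes, and all Nash equilibria are included.

\section{Selection of a correlated equilibrium}

\subsection{The weighted stopping problem}

Problem (\ref{S}) is solved by dynamic programming. Put $S_N(k)=0$, $S_n(0)=0$ and, for $k\ge1$,
\begin{equation}\label{DP}
S_{n-1}(k)=\bE\big[\max\{S_n(k),\,kX_n+S_n(k-1)\}\,\big|\,\cF_{n-1}\big].
\end{equation}
Then $S(k)=S_0(k)$. For $k\ge 1$ define
\[
L_n(k)=S_n(k)-S_n(k-1),\qquad \ell_n(k)=L_n(k)/k,
\]
and let $L_n(0)=0$, $\ell_n(0)=+\infty$. The subscript $n=0$ will be omitted. With $k$ choices left, it is optimal in (\ref{S}) to accept applicant $n$ when $X_n\ge\ell_n(k)$. Relations between random variables are understood to hold almost surely.

\begin{lem}\label{rec}
The sequence $L_n(k)$ is non-decreasing in $k\ge0$ and $\ell_n(k)$ is non-increasing in $k$. For $k\ge1$ we have $L_{n-1}(k)=\bE[\hat L_n(k)\mid\cF_{n-1}]$, where
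\begin{equation}\label{cases}
\hat L_n(k)=
\begin{cases}
L_n(k), & X_n\le\ell_n(k),\\
kX_n, & \ell_n(k)\le X_n\le\ell_n(k-1),\\
X_n+L_n(k-1), & X_n\ge\ell_n(k-1).
\end{cases}
\end{equation}
Equivalently,
\begin{equation}\label{maxmin}
\hat L_n(k)=\max\big\{L_n(k),\ \min\{kX_n,\ X_n+L_n(k-1)\}\big\}.
\end{equation}
\end{lem}

\begin{proof}
Both monotonicity properties hold for $n=N$. Assume them for $n$. The maximum in (\ref{DP}) equals $S_n(k)+k(X_n-\ell_n(k))^+$. Hence $L_{n-1}(k)$ is the conditional expectation of
\[
L_n(k)+k(X_n-\ell_n(k))^+-(k-1)(X_n-\ell_n(k-1))^+ .
\]
Since $\ell_n(k)\le\ell_n(k-1)$, this is (\ref{cases}), and also (\ref{maxmin}). The right side of (\ref{maxmin}) is non-negative and non-decreasing in $k$. Finally,
\[
\hat L_n(k)/k=\max\big\{\ell_n(k),\ X_n-(1-1/k)(X_n-\ell_n(k-1))^+\big\}
\]
is non-increasing in $k$. Taking conditional expectations completes the induction.
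\end{proof}

In particular,
\begin{equation}\label{incr}
0\le L_n(k+1)-L_n(k)\le\ell_n(k).
\end{equation}

\subsection{Two properties of equilibria}

Let $K_n$ be the number of departments active after stage $n$, so $K_0=m$. The \emph{safe strategy} makes an offer at stage $n$ exactly when $X_n\ge\ell_n(K_{n-1})$.

\begin{lem}\label{safe}
Suppose that a department is active after stage $n$ and uses the safe strategy from then on. Whatever the others do, its conditional expected payoff, given everything that has happened up to the end of stage $n$, is at least $\ell_n(K_n)$. This is also true when offers are public.
\end{lem}

\begin{proof}
The claim is trivial for $n=N$. Assume it for $n$, and consider stage $n$ with $k=K_{n-1}$, after $\xi_n$ has been seen. If $X_n<\ell_n(k)$, the department passes and secures $\ell_n(K_n)\ge\ell_n(k)$. Otherwise it makes an offer. For $k=1$ it obtains $X_n$. For $k\ge2$ the offer succeeds with probability $p\ge1/k$, and if it fails then a rival has left. The department therefore secures
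\[
pX_n+(1-p)\ell_n(k-1)\ge\min\Big\{X_n,\ \frac{X_n+L_n(k-1)}{k}\Big\}.
\]
In each case it secures $\hat L_n(k)/k$. Lemma \ref{rec} gives the claim for $n-1$.
\end{proof}

The next lemma is the only place where the informational assumptions are used. It does not follow from Lemma \ref{safe} alone. A department might make an offer to a poor applicant in the hope of losing the lottery and enjoying a good continuation.

\begin{lem}\label{nobad}
At a transparent correlated equilibrium, with probability one no applicant with $X_n<\ell_n(K_{n-1})$ is hired. For $m=2$ this holds at every correlated equilibrium, even when offers are public.
\end{lem}

\begin{proof}
Fix a stage $n$ and a department $i$. Let $D$ be the event that, under obedience, $i$ hires at stage $n$ and $X_n<\ell_n(K_{n-1})$. Let $i$ obey up to stage $n$, except that it withholds a recommended offer at stage $n$ when $X_n<\ell_n(K_{n-1})$. Compare this play with the obedient one, using the same ranking. Outside $D$ the public outcome of stage $n$ is the same in both.

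Suppose first that $i$ learns after stage $n$ whether $D$ occurred. Let it continue to obey outside $D$, and switch to the safe strategy on $D$. Outside $D$, neither the arbitrator nor the other departments see any difference, so the rest of the play is unchanged. On $D$, Lemma \ref{safe} gives $i$ at least $\ell_n(K_{n-1})$ in place of $X_n$. The deviation gains at least
\[
\bE\big[(\ell_n(K_{n-1})-X_n)\mathbf 1_D\big],
\]
and so $\bP(D)=0$.

Under (R), department $i$ does learn whether $D$ occurred. It occurred exactly when $i$ withheld an offer and the applicant was either not hired or hired by a department ranked below $i$.

Now suppose that (M) holds and the ranking is not disclosed. If $i$ withheld an offer, it learns the set $A\ni i$ of departments which were told to make one. Whether $i$ is ranked first in $A$ is independent of which member of $A\setminus\{i\}$ is ranked first in that set. Thus, given everything that anybody has observed by the end of stage $n$, the event $D$ has probability $1/|A|$. The ranking has no other effect on later play. Department $i$ can therefore replace $\mathbf 1_D$ by a private coin with success probability $1/|A|$. This deviation is feasible and has the same expected payoff as the one above.

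Finally, let $m=2$. Here $i$ can switch to the safe strategy whenever it withholds an offer. If the offer would have failed, $i$ is left alone in both plays. The safe strategy then earns the optimal stopping value $\ell_n(1)$, so nothing is lost outside $D$.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{main}
Consider a transparent correlated equilibrium of the game with $m$ departments, or any correlated equilibrium if $m=2$. Then $u_i\ge\ell(m)$ for every $i$, and
\begin{equation}\label{interlace}
S(m)-S(m-1)\le U\le S(m+1)-S(m).
\end{equation}
Moreover, if $I_n=K_{n-1}-K_n$ indicates that applicant $n$ is hired, then
\begin{equation}\label{near}
\bE\sum_{n=1}^NK_{n-1}X_nI_n\ge\frac{m-1}{m+1}\,S(m).
\end{equation}
The lower bounds on $u_i$ and $U$ hold at every correlated equilibrium, with confidential or public offers.
\end{thm}

\begin{proof}
The lower bounds follow from Lemma \ref{safe} with $n=0$.

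For the upper bound we compare the play with the quantities $L_n$ for one department more than is actually active. Write $k=K_{n-1}$ and $R_n=(1-I_n)(X_n-\ell_n(k))^+$. We claim that
\begin{equation}\label{key}
X_nI_n+R_n+L_n(K_n+1)\le\hat L_n(k+1).
\end{equation}
Suppose that $X_n<\ell_n(k)$, which includes the case $k=0$. Then $I_n=0$ by Lemma \ref{nobad}, and the left side is $L_n(k+1)$. So (\ref{key}) follows from (\ref{maxmin}).

Suppose that $X_n\ge\ell_n(k)$. By the third line of (\ref{cases}), the right side is $X_n+L_n(k)$. If $I_n=1$, the left side is the same. If $I_n=0$, it is $X_n-\ell_n(k)+L_n(k+1)$, and (\ref{incr}) applies. This proves (\ref{key}).

Given $\cF_{n-1}$, the observation $\xi_n$ is independent of $K_{n-1}$. Hence
\[
\bE\hat L_n(K_{n-1}+1)=\bE L_{n-1}(K_{n-1}+1).
\]
Take expectations in (\ref{key}) and sum over $n$. Since $L_N=0$, we obtain
\begin{equation}\label{UR}
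U+\bE\sum_{n}R_n\le L(m+1),
\end{equation}
which proves (\ref{interlace}).

By (\ref{UR}), the lower bound on $U$ and (\ref{incr}), we have $\bE\sum_nR_n\le\ell(m)$. By Lemma \ref{nobad}, for $k\ge1$,
\[
kX_nI_n+S_n(K_n)=\max\{S_n(k),\,kX_n+S_n(k-1)\}-kR_n .
\]
Taking expectations and summing, with the help of (\ref{DP}), shows that the left side of (\ref{near}) is at least $S(m)-m\ell(m)$. Finally,
\[
S(m)=\sum_{k=1}^mk\ell(k)\ge\tfrac12m(m+1)\ell(m),
\]
and (\ref{near}) follows.
\end{proof}

Theorem \ref{main} and (\ref{incr}) give the following answer to the selection problem.

\begin{cor}\label{corsel}
The payoff vectors of transparent correlated equilibria lie in the simplex
\begin{equation}\label{simplex}
\Big\{u:\ u_i\ge\ell(m)\ \text{for all } i,\quad \sum_{i=1}^m\big(u_i-\ell(m)\big)\le\ell(m)\Big\}.
\end{equation}
Hence their totals differ by a factor of at most $1+1/m$, and no department receives more than twice as much as another. None of these totals exceeds the total at any correlated equilibrium with $m+1$ departments and the same applicants.
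\end{cor}

Whichever of the four criteria of \cite{RS} a transparent arbitrator follows, the whole surplus at his disposal is at most the guaranteed payoff of a single department.

\subsection{Sharpness}

All our examples use deterministic values $x_1,\dots,x_N$, and we write $x^{[t]}$ for $t$ consecutive applicants of value $x$. Two simple constructions will be used repeatedly.

\begin{lem}\label{tools}
Let the values be deterministic.
\begin{description}
\item[(a)] Suppose that, according to a fixed schedule, at each stage either all active departments make an offer or none does. Suppose that at least two are active at every stage of the first kind. Let $y_n$ be the expected payoff of a department active after stage $n$. If $x_n\ge y_n$ at stages of the first kind and $x_n\le y_n$ at the others, the schedule is an equilibrium. Such an equilibrium will be called \emph{flat}.
\item[(b)] Suppose that there are $k$ departments and that $x_1=\dots=x_t=a$. Suppose that the game after stage $t$ with $k-t$ departments has a correlated equilibrium paying each at least $a$. Suppose also that, for $1\le n\le t$, the game after stage $n$ with $k-n+1$ departments has a flat equilibrium paying $a$. Then there is a correlated equilibrium at which any $t$ named departments hire the first $t$ applicants and the others play the given equilibrium.
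\end{description}
\end{lem}

\begin{proof}
(a) As long as a department stays active, its actions do not affect the number of its rivals. By backward induction, its choice at stage $n$ is between $y_n$ and a lottery over $x_n$ and $y_n$.

(b) Only the $n$-th named department is told to make an offer at stage $n$. If nobody hires, the flat equilibrium is played. A named department cannot obtain more than $a$. An offer by another department during these stages either changes nothing or replaces a payoff of at least $a$ by $a$.
\end{proof}

\begin{prop}\label{sharp}
For $m\ge2$ and the sequence $(1^{[m-1]},2)$ we have $\ell(m)=1$ and $L(m+1)=m+1$. Every point of the simplex \textup{(\ref{simplex})} is the payoff of a transparent equilibrium. In particular, both bounds in \textup{(\ref{interlace})} are attained.
\end{prop}

\begin{proof}
With $k\ge2$ departments and $t\ge k-2$, the sequence $(1^{[t]},2)$ has a flat equilibrium paying $1$: all make offers to the first $k-2$ applicants and to the last one. By Lemma \ref{tools}(b), any $m-1$ departments can instead be made to hire the applicants of value $1$, which leaves $2$ to the remaining department. Theorem \ref{main} now gives $\ell(m)\le1$ and $m+1\le L(m+1)\le(m+1)\ell(m)$. We have thus obtained all the vertices of (\ref{simplex}), and public lotteries give the rest.
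\end{proof}

\section{Many departments and i.i.d.\ applicants}

Let the observations be i.i.d.\ values $X_n$ with mean $\mu\in(0,\infty)$ and essential supremum $\bar x\le\infty$. Put
\[
\varphi(t)=\bE(X_1-t)^+,\qquad
\psi(v)=\varphi(v)\int_0^v\frac{dt}{\varphi(t)^2},\quad 0\le v<\bar x .
\]
The function $\varphi$ is convex, non-increasing and $1$-Lipschitz. Hence $\psi$ is locally Lipschitz and, almost everywhere,
\[
\psi'(v)=\frac1{\varphi(v)}+\varphi'(v)\int_0^v\frac{dt}{\varphi(t)^2}
\ge\frac1{\varphi(v)}+\int_0^v\frac{\varphi'(t)}{\varphi(t)^2}\,dt=\frac1\mu .
\]
So $\psi$ has a Lipschitz inverse $v(\alpha)$. If $\psi(\bar x-)<\infty$, then $\bar x<\infty$, and we put $v(\alpha)=\bar x$ for $\alpha\ge\psi(\bar x-)$.

\begin{thm}\label{limit}
Fix the distribution of $X_1$ and let $m,N\to\infty$ with $N/m\to\alpha\in(0,\infty)$. Then, uniformly over all transparent correlated equilibria,
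\[
\frac1m\sum_{i=1}^m|u_i-v(\alpha)|\longrightarrow0 .
\]
\end{thm}

\begin{proof}
By (\ref{simplex}) it is enough to show that $\ell(m)\to v(\alpha)$.

Let $\chi=\varphi\circ v$. This function is Lipschitz and tends to $0$ at infinity. While $v(\beta)<\bar x$ we have $\beta/\chi(\beta)=\int_0^{v(\beta)}\varphi^{-2}$, and differentiation gives $v'+\beta\chi'=\chi$ almost everywhere. This identity is trivial once $v=\bar x$. Therefore
\[
v(\beta)+\beta\chi(\beta)=2\int_0^\beta\chi ,
\]
and in particular $v(\beta)=o(\beta)$ as $\beta\to\infty$.

For $t\ge0$ and $k>0$ define $s(t,k)=k^2\int_0^{t/k}\chi$, and let $s(t,0)=0$. Then
\begin{equation}\label{HJ}
\partial_ks=k\,v(t/k),\qquad \partial_ts=k\chi(t/k)=k\,\varphi(\partial_ks/k).
\end{equation}
The gradient is homogeneous of degree one and extends continuously, by zero, to $k=0$. Fix $C>1/\alpha$ and let $\omega$ be a modulus of continuity of both partial derivatives on $[0,1]\times[0,C]$. For integers $0\le t<N$ and $1\le k\le CN$,
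\[
\bE\max\{s(t,k),\,kX_1+s(t,k-1)\}=s(t,k)+k\varphi\Big(\frac{s(t,k)-s(t,k-1)}k\Big).
\]
By (\ref{HJ}), homogeneity and the Lipschitz property of $\varphi$, this differs from $s(t+1,k)$ by at most $2N\omega(1/N)$. Thus $s$ satisfies (\ref{DP}) up to this error, with $t$ the number of applicants remaining, and it has the correct boundary values. The recursion does not increase distances in the supremum norm, so
\[
\max_{0\le k\le CN}|S(k)-N^2s(1,k/N)|\le2N^2\omega(1/N)=o(N^2).
\]

By Lemma \ref{rec}, $S$ is convex in $k$. Hence $L(m)$ lies between the difference quotients of $S$ over $[m-\lceil\varepsilon N\rceil,m]$ and over $[m,m+\lceil\varepsilon N\rceil]$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $L(m)/N\to\partial_ks(1,1/\alpha)=v(\alpha)/\alpha$. So $\ell(m)\to v(\alpha)$.
\end{proof}

For the uniform distribution on $[0,1]$, which is the case of \cite{BG,RS} with $c=0$, we have $\varphi(t)=(1-t)^2/2$. Then $v(\alpha)=1-z$, where $z$ is the real root of
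\[
z^3+\tfrac32\alpha z=1 .
\]
As $\alpha\to\infty$, the shortfall $z$ is asymptotic to $2/(3\alpha)$. Cooperating departments could hire from the top fraction $1/\alpha$ of the distribution and have a limiting shortfall of $1/(2\alpha)$. In the limit, no transparent arbitrator recovers any part of the difference. For the standard exponential distribution, $\psi(v)=\sinh v$ and $v(\alpha)=\ln(\alpha+\sqrt{1+\alpha^2})$.

\section{Selection of equilibria under other information structures}

\subsection{Public offers}\label{secpublic}

In this subsection all offers are added to the public history at the end of each stage.

\begin{thm}\label{public}
For every $m\ge16$ there is a deterministic sequence with $L(m+1)\le m+1$ for which the game with public offers has a subgame perfect equilibrium, using only a public lottery, with $U\ge2m-6\sqrt m$.
\end{thm}

A Markov equilibrium remains an equilibrium when offers are made public, and by Theorem \ref{main} its total here is at most $m+1$. So the ratio between equilibria tends to $2$. By the guarantee of \cite{EFK} quoted in the Introduction, it cannot exceed $2$ for independent values.

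\begin{proof}
We first construct a punishment in the manner of Abreu \cite{Ab}. One of the $k$ active departments is the \emph{target}. Nobody makes an offer if $X_n<\ell_n(k)$, only the target does if $\ell_n(k)\le X_n\le\ell_n(k-1)$, and everybody does if $X_n>\ell_n(k-1)$. A department which omits a prescribed offer becomes the target. Otherwise the target is replaced only when it hires. Whenever there is a choice, the lowest numbered eligible department is taken.

By (\ref{cases}) and backward induction, the continuation payoff after stage $n$ is exactly $\ell_n(K_n)$ for the target and at least this for the others. An unprescribed offer either changes nothing or exchanges a continuation worth at least $X_n$ for $X_n$. Omitting an offer yields $\ell_n(k)\le X_n$ in the second case and $\ell_n(k-1)\le\hat L_n(k)/k$ in the third. So this profile is subgame perfect.

Let $q\ge2$ be the largest integer with $T=2q^2+4q\le m$, and take the sequence
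\[
(1^{[m-q-2]},\ q,\ q,\ 2q,\ 2q^2).
\]
By (\ref{maxmin}), putting a value $x$ in front of a sequence raises $L(k)$ to at most $\max\{L(k),kx\}$, and $L(k)$ never exceeds the sum of the values. Hence every tail of our sequence satisfies
\begin{equation}\label{tails}
L(q)\le2q^2,\qquad L(k)\le2q^2+2q\ \ (k\le2q+2),\qquad L(k)\le\max\{T,k\}.
\end{equation}
In particular $L(m+1)\le m+1$.

Let all active departments make an offer to every applicant, except the one of value $2q$. That applicant is assigned by public lottery to one of the $q$ departments then active. A department which omits an offer is punished as above.

Obedience is clearly optimal at the last stage. At the previous stage, the chosen department obtains $2q$ whether it obeys or not, and the others prefer $2q^2/(q-1)$ to $2q$. At an earlier stage with $k\ge q+1$ active departments, obedience yields $W_k/k$, where $W_k$ is the sum of the current and later values. Omitting the offer yields at most $\ell(k-1)$, computed for the later values. So we need $W_k\ge L(k-1)+\ell(k-1)$. This follows from (\ref{tails}):
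\begin{itemize}
\item if $k=q+1$, then $W_k=2q^2+3q$ and the right side is at most $2q^2+2q$;
\item if $q+2\le k\le2q+3$, then $W_k\ge T$ and the right side is at most $T$;
\item if $k\ge2q+4$, then $W_k=T+k-q-2$ and the right side is at most $\max\{T+q+1,\,k\}$.
\end{itemize}
Every applicant is hired. Since $T\ge m-4q-5$ and $q\le\sqrt{m/2}$, the total is $T+m-q-2\ge2m-5q-7\ge2m-6\sqrt m$.
\end{proof}

\subsection{An arbitrator who keeps secrets}

Offers are again confidential, but now neither messages nor rankings are disclosed. The arbitrator sees no more of the departments' actions than he does under (M).

\begin{thm}\label{secret}
Let $\delta=10^{-12}$. For every $m\ge2$ there is a deterministic sequence for which the game with confidential offers and no disclosure has a correlated equilibrium with
\[
U\ge(1+\delta)L(m)>0 .
\]
For this sequence, $U$ exceeds the total at every transparent equilibrium with $m+k$ departments, whenever $0\le k<\delta m-1$.
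\end{thm}

The idea is as follows. A poor applicant receives offers from a secret group, which is usually a pair but occasionally very large. Large groups are followed, after a wait, by a favourable continuation. A member of a group considers a large group likely, so it lets good applicants go while it waits. However, its own offer succeeds mainly when the group is a pair, and then the wait would have been in vain. It is therefore willing to make the offer. The favourable continuation comes from the same construction on a smaller scale. Using two successive waits keeps the gain from decaying as the scale grows. The constants are chosen only to make the inequalities easy to check.

\begin{proof}
The last assertion follows from the first, Theorem \ref{main} and the inequality $L(m+k+1)\le(m+k+1)\ell(m)$. For $m<10^9$ the first assertion follows from Proposition \ref{sharp}, whose equilibria use no private messages. It remains to treat $m\ge10^9$.

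\medskip\noindent\emph{Step 1. The sequence.} Put
\[
m_j=10^{j+9},\qquad d_j=10^j,\qquad r_j=m_j+d_{j+1},\qquad \sigma_j=(5/4)^j .
\]
For $j\ge0$ let $g_j=m_j-1-r_{j-1}$, so that $0.899\le g_j/m_j\le0.9$. Let $a_{-1}=0$. Given the increments $A_j$ specified below, define $a_j$, $b_j$ and $J_j$ for $j\ge0$ by
\begin{equation}\label{abJ}
a_j=a_{j-1}+A_j,\quad b_j=a_{j-1}+0.9\sigma_{j-1},\quad m_ja_j=J_j+g_jb_j+r_{j-1}a_{j-1}.
\end{equation}
Equivalently,
\begin{equation}\label{J}
J_j-a_{j-1}=m_jA_j-0.9\sigma_{j-1}g_j .
\end{equation}
Let $\Gamma_{-1}$ be the empty sequence and
\[
\Gamma_j=\big(a_j^{[m_{j+1}]},\ J_j,\ b_j^{[g_j]},\ \Gamma_{j-1}\big).
\]

For $j=0,1$ take $A_j=r_j\sigma_j$. For $j\ge2$, write $\sigma=\sigma_{j-1}$ and put
\[
(p_1,p_2,p_3)=(0.01,\ 0.01,\ 0.98),
\]
\[
\eta_1=\sigma,\qquad \eta_3=-0.9\sigma_{j-2}\frac{g_{j-1}}{m_{j-1}},\qquad
\eta_2=\eta_3+\Big(1-\frac1{m_{j-1}}\Big)\sigma_{j-2}.
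\]
Define $A_j$ by
\begin{equation}\label{A}
d_jA_j=0.9\sigma g_j-(m_j-d_j-1)\sum_{\theta=1}^3p_\theta\eta_\theta .
\end{equation}
Since $\sigma_{j-2}=0.8\sigma$, we have
\begin{equation}\label{eta}
0.15\sigma\le\eta_2\le0.16\sigma,\qquad -0.65\sigma\le\eta_3\le-0.64\sigma .
\end{equation}
Thus $-0.65\sigma\le\sum p_\theta\eta_\theta\le-0.61\sigma$, and
\begin{equation}\label{growth}
r_j\sigma_j\le1.4\,m_j\sigma\le d_jA_j\le1.5\,m_j\sigma\qquad(j\ge2).
\end{equation}
It follows that $10^9\sigma_j\le A_j\le2\cdot10^{10}\sigma_j$ for all $j\ge0$. Summing, and using (\ref{J}), we get
\begin{equation}\label{size}
a_j\le10^{11}\sigma_j,\qquad J_j\ge a_{j-1}+\sigma_{j-1}>b_j .
\end{equation}

\medskip\noindent\emph{Step 2. Flat equilibria and the inductive claim.} Suppose that $k\ge m_j$ departments are active and that $J_j$ is still preceded by at least $k-m_j$ applicants of value $a_j$. Then there is a flat equilibrium paying $a_j$. Indeed, let all make offers until $m_j$ remain, skip the other applicants of value $a_j$, and make offers to $J_j$ and to every $b_j$. The remaining $r_{j-1}$ departments play the flat equilibrium of $\Gamma_{j-1}$ (or receive $0$, if $j=0$). The conditions of Lemma \ref{tools}(a) follow by induction from (\ref{abJ}) and (\ref{size}). By Lemma \ref{safe}, in $\Gamma_j$ we therefore have $L(k)\le ka_j$ for $m_j\le k\le m_{j+1}$.

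We shall prove the following statement by induction on $j\ge0$.
\begin{quote}
$(P_j)$ For $m_j\le k\le m_{j+1}$, the game $\Gamma_j$ with $k$ departments has a correlated equilibrium with $U\ge ka_j+r_j\sigma_j$.
\end{quote}
This implies the theorem. Choose $j$ with $m_j\le m\le m_{j+1}$. By (\ref{size}), $r_j\sigma_j\ge(m/10)10^{-11}a_j=\delta ma_j$.

Statement $(P_j)$ also has the following consequence. For $m_j\le k\le r_j$ there is an equilibrium of $\Gamma_j$ paying exactly $a_j+\sigma_j$ to every department. It is obtained by permuting the departments publicly at random and mixing publicly with the flat equilibrium. We call it the \emph{favourable} equilibrium.

For $j=0,1$, use Lemma \ref{tools}(b) with $k-m_j+1$ named departments. The other $m_j-1$ skip the remaining applicants of value $a_j$ and all make offers to $J_j$ and to every $b_j$. The $r_{j-1}-1\ge m_{j-1}$ survivors play the flat equilibrium of $\Gamma_{j-1}$. This continuation is a flat equilibrium paying $(m_ja_j-a_{j-1})/(m_j-1)\ge a_j$. The total is $ka_j+A_j$, which proves $(P_0)$ and $(P_1)$.

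Now let $j\ge2$, assume $(P_{j-1})$ and $(P_{j-2})$, and write $d=d_j$. We shall construct an equilibrium with equal payoffs and total at least $m_ja_j+dA_j$, for $m_j$ departments and the sequence
\[
\underbrace{a_j^{[d]}}_{\rm I},\quad J_j,\quad \underbrace{b_j^{[g_j]}}_{\rm II},\quad
\underbrace{a_{j-1}^{[m_j]}}_{\rm III},\quad J_{j-1},\quad
\underbrace{b_{j-1}^{[g_{j-1}]}}_{\rm IV},\quad \Gamma_{j-2}.
\]
Such an equilibrium pays at least $a_j$, so any earlier applicants of value $a_j$ can be skipped before it starts. Lemma \ref{tools}(b), with $k-m_j$ named departments, and (\ref{growth}) then give $(P_j)$.

\medskip\noindent\emph{Step 3. The device.} Let $(B_1,B_2,B_3)=(10^6,10^4,2)$. At the start of block I the arbitrator secretly draws $\theta\in\{1,2,3\}$ with probabilities $p_\theta$. He then draws uniformly $d$ disjoint numbered groups of $B_\theta$ departments each. A member of a group is an \emph{insider}, and is told only the number of its group. Every other department is told only that it is an \emph{outsider}. The recommendations are these.
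\begin{itemize}
\item In block I, the members of the $t$-th group make an offer to the $t$-th applicant.
\item All active departments make offers to $J_j$ and $J_{j-1}$.
\item In blocks II and IV, the active outsiders make offers and the insiders pass.
\item In block III nobody makes an offer.
\end{itemize}
This schedule is ended by a publicly announced \emph{restart}. If $\theta=1$, the restart comes after block II, and the remaining $m_{j-1}$ departments play the favourable equilibrium of $\Gamma_{j-1}$. Otherwise it comes after block IV, when $r_{j-2}$ departments remain. They play the favourable equilibrium of $\Gamma_{j-2}$ if $\theta=2$, and the flat one if $\theta=3$. Play after a restart uses fresh randomisation and ignores the past, so no deviation after it is profitable.

There are at most $h=10^6d\le r_{j-2}/10$ insiders. Hence at least two departments make an offer at every stage before the restart, except in block III. By (\ref{abJ}), for each $\theta$ the expected value hired after block II is at least $m_{j-1}a_{j-1}$. So the total is at least
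\[
da_j+J_j+g_jb_j+m_{j-1}a_{j-1}=m_ja_j+dA_j ,
\]
and by symmetry it is shared equally. It remains to verify obedience before the restart.

\medskip\noindent\emph{Step 4. The gain from a deviation.} Fix a department $i$ and condition on its initial message. Let $Z$ consist of $\theta$, the groups, and the play of the other departments up to the restart when $i$ never makes an offer. Let $N_\tau$ be the number of their offers at stage $\tau$, and put $w_\tau=1/(N_\tau+1)$. Whether $i$ outranks these $N_\tau$ departments is independent of which of them is ranked highest. So, given $Z$, offers by $i$ succeed independently with probabilities $w_\tau$, and a failed offer changes nothing.

By symmetry among the other departments, the names of those which hire carry no information about $\theta$ and $(w_\tau)$. It is therefore enough to consider \emph{plans}, that is, fixed sets of stages at which $i$ makes an offer if it is active and the restart has not occurred.

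Given $Z$, let $\pi_\tau$ be the probability that $i$ is active at stage $\tau$ under the plan. Let $C_\tau$ be its expected payoff if it is active after stage $\tau$ and obeys from then on. Changing from obedience to the plan one stage at a time, in chronological order, shows that the gain given $Z$ is
\begin{equation}\label{gain}
\sum_\tau\epsilon_\tau\,\pi_\tau w_\tau\,(x_\tau-C_\tau).
\end{equation}
The sum is over the stages before the restart. Here $\epsilon_\tau$ is $1$ for an extra offer, $-1$ for an omitted offer, and $0$ otherwise.

At $J_j$, at $J_{j-1}$ and in block III, $w_\tau$ does not depend on $Z$. At a stage of block II or IV with $k$ active departments, $1/k\le w_\tau\le1/(k-h)$. The numbers $k$ at these stages are deterministic, distinct and greater than $r=r_{j-2}$. Also,
\[
\frac{k}{k-h}\le\frac{10}9,\qquad
\prod_{k=r+1}^{m_j}\frac{1-1/k}{1-1/(k-h)}\le\frac r{r-h}\le\frac{10}9 .
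\]
This gives the following fact.
\begin{quote}
$(*)$ Fix distinct stages after block I, and take the product of $w_\tau$ for one of them and $1-w_t$ for the others. For any two values of $Z$ in which these stages precede the restart, one product is at most twice the other.
\end{quote}

Let $H$ be the value of $C_\tau$ at the last stage of block II. For an insider, (\ref{J}) applied to $j-1$ gives
\begin{equation}\label{Hin}
H=a_{j-1}+\eta_\theta .
\end{equation}
For an outsider,
\begin{equation}\label{Hout}
H=a_{j-1}+\sigma\ \ (\theta=1),\qquad a_{j-1}\le H\le a_{j-1}+\eta_2\ \ (\theta=2,3).
\end{equation}
The lower bound holds because $w_\tau\ge1/k$, so an outsider is at least as likely to obtain $b_{j-1}$ as in the flat equilibrium. The upper bound holds because its payoff after $J_{j-1}$ is at most $a_{j-2}+\sigma_{j-2}$ in expectation.

By (\ref{size}), at $J_j$ and $J_{j-1}$ we have $x_\tau\ge C_\tau$ for both types. The corresponding terms of (\ref{gain}) are therefore never positive.

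\medskip\noindent\emph{Step 5. Insiders obey.} An insider's posterior on $\theta$ is proportional to
\[
(p_1B_1,\ p_2B_2,\ p_3B_3)=(10^4,\ 100,\ 1.96).
\]
Suppose that in block I its plan makes $e\in\{0,1\}$ offers to its own applicant and $t$ offers to other applicants. If the groups have size $B$, it hires in block I with probability
\[
z(B)=1-\Big(1-\frac eB\Big)\Big(\frac B{B+1}\Big)^t .
\]
The probability $1-z(B)$ of surviving the block is non-decreasing in $B$. Survival can thus only shift the weights towards smaller $\theta$.

For an extra offer in a later block, (\ref{eta}) and (\ref{Hin}) give the following upper bounds on $(x_\tau-C_\tau)/\sigma$.
\[
\begin{array}{|c||c|c|c|}\hline
\text{block}&\theta=1&\theta=2&\theta=3\\ \hline\hline
\text{II}&-0.1&0.75&1.55\\ \hline
\text{III}&\text{not reached}&-0.15&0.65\\ \hline
\text{IV}&\text{not reached}&-0.08&0.72\\ \hline
\end{array}
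\]
In each row the negative entry dominates, even after allowing for the factor $2$ in $(*)$:
\begin{gather*}
10^4\cdot0.1>2\,(100\cdot0.75+1.96\cdot1.55),\\
100\cdot0.15>2\cdot1.96\cdot0.65,\qquad 100\cdot0.08>2\cdot1.96\cdot0.72 .
\end{gather*}
So every term of (\ref{gain}) after block I has non-positive expectation.

An insider which survives block I and then obeys receives
\[
V_\theta=\frac{J_j+(m_j-d-1)(a_{j-1}+\eta_\theta)}{m_j-d}.
\]
We have $V_1>V_2>V_3$, and (\ref{J}) and (\ref{A}) give $\sum p_\theta V_\theta=a_j$. The expected sum of the terms in block I is a positive multiple of
\begin{equation}\label{cov}
\sum_\theta p_\theta\,\big(B_\theta z(B_\theta)-1\big)\,(a_j-V_\theta).
\end{equation}
Now
\[
Bz(B)=e+\Big(1-\frac eB\Big)\sum_{l=1}^t\Big(\frac B{B+1}\Big)^l
\]
is non-decreasing in $B$, while $a_j-V_\theta$ decreases as $B_\theta$ increases and has mean zero under $p$. So (\ref{cov}) is the covariance of two oppositely ordered sequences, and is not positive. No plan is profitable for an insider.

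\medskip\noindent\emph{Step 6. Outsiders obey.} An outsider's posterior is proportional to $p_\theta(1-dB_\theta/m_j)$. Thus $\theta=3$ is at least $98$ times as likely as either other value. By (\ref{Hout}), the terms of (\ref{gain}) in block III are never positive.

An offer omitted in block II or IV contributes $\pi_\tau w_\tau q_\tau G$, where $q_\tau$ is the product of $1-w_t$ over the later stages of the same block. In block II, $G=H-b_j$, which equals $0.1\sigma$ for $\theta=1$ and is at most $-0.74\sigma$ for $\theta=2,3$. In block IV, $G$ equals $0.08\sigma$ for $\theta=2$ and $-0.72\sigma$ for $\theta=3$. If the plan makes no offer in block I, then $(*)$ applies to $\pi_\tau w_\tau q_\tau$. Each of these terms then has non-positive expectation.

Suppose finally that the plan makes an offer in block I. An outsider which obeys after that block obtains $J_j$ with probability $1/(m_j-d)$. It obtains $b_j$ with probability at least $g_j/(m_j-d)$, and otherwise expects $H\ge a_{j-1}$. By (\ref{J}) and (\ref{growth}), throughout block I,
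\[
C_\tau\ge a_{j-1}+\frac{m_jA_j}{m_j-d}\ge a_j+1.4\sigma .
\]
Hence no term in block I is positive. When $\theta=3$, the first offer has $\pi_\tau=1$ and $w_\tau=1/3$, and so contributes at most $-1.4\sigma/3$.

Positive terms occur only in block II when $\theta=1$ and in block IV when $\theta=2$. The sum of $\pi_\tau w_\tau q_\tau$ over the offers omitted in a block is the resulting increase in the probability of surviving that block, so it is at most $1$. The positive terms therefore add up to at most $0.1\sigma$. The expected gain is at most
\[
-0.98\cdot\frac{1.4\sigma}3+0.02\cdot0.1\sigma<0 .
\]

The device is thus a correlated equilibrium. This proves $(P_j)$ and the theorem.
\end{proof}

\section{Final remarks}

With two departments, Theorem \ref{main} holds whether or not offers, messages or rankings are disclosed. The role of information is therefore not visible in the two-department model of \cite{BG,RS}. With many departments, it decides whether the relative gain from selection vanishes like $1/m$ or can stay bounded away from zero.

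Three questions are not settled here. The first is the best constant in Theorem \ref{secret} for large $m$. The second is whether secrets can produce a non-vanishing gain for a fixed i.i.d.\ distribution, or whether Theorem \ref{limit} extends to all correlated equilibria with confidential offers. The third is whether (\ref{interlace}) holds, for $m\ge3$ and undisclosed rankings, at mixed Nash equilibria in which departments condition on their own unsuccessful offers.

\end{document}
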